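# Instance-Optimal High-Probability Regret Exponents for Communicating MDPs with Max-Min Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an agent who follows one trajectory of known length $T$ in an unknown, finite, communicating MDP, and who maximizes the smallest of $K$ total rewards. Fix $\alpha\in[1/2,1]$, and require worst-case cumulative regret $\tilde O(T^\alpha)$ with high probability. We determine the best high-probability regret then attainable on each individual instance, up to logarithmic factors and instance-dependent constants. Its exponent is
$$\max\{2^{-d},\ \kappa(1-\alpha)\},$$
where $d\in\{1,\dots,K,\infty\}$ and $\kappa\in\{0,\frac12,\frac23,1\}$ are computed from the instance by linear programming. For each $\alpha$, one algorithm attains this exponent on all instances at once. The matching lower bound holds on every instance whose mean rewards lie below the top of the reward range. In particular, among algorithms with worst-case regret $\tilde O(\sqrt T)$, each such instance has optimal exponent $0$, $1/4$, $1/3$ or $1/2$, and all four values occur.

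## 1. Model, and a Brief Literature Review

We study the model MDP-MMF of Cheung (2020). An instance $\mathcal M$ has a set $\mathcal S$ of $S$ states, a starting state, and a finite set $E$ of state-action pairs. Playing $e=(s,a)$ produces a next state $s'$ and a reward vector $U\in[0,1]^K$, drawn afresh from a joint law $\mathcal O(e)$. We write $p(s'|e)$ for the transition probabilities and $v(e)$ for the mean reward.

The agent knows $E$, $K$, the horizon $T$ and a confidence level $\delta\in(0,1)$, but not $\mathcal O$. The pair played at time $t$ is $e_t$, and $Z\in\mathbb R^K$ is the total reward after $T$ steps.

**Assumption 1.** *The instance is communicating: for some $D\ge1$, every state can be reached from every other state in expected time at most $D$.*

**Assumption 2.** *Every mean reward satisfies $v_k(e)<1$.*

The agent does not know $D$. Assumption 2 is used only in one case of the lower bound.

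The benchmark $\mathrm{opt}$ is the value of
$$(\mathsf P):\quad \max_{x\ge0}\ \min_k\sum_e x_ev_k(e)\quad\text{s.t.}\quad \sum_ex_e=1,\qquad \sum_a x_{(s,a)}=\sum_e p(s|e)x_e\ \ \forall s .$$
The *regret* is $R_T=T\,\mathrm{opt}-\min_kZ_k$. This is $T$ times the quantity bounded by Cheung (2020).

We treat the pseudo-regret as well. Regard $(\mathsf P)$ as a linear program, and fix a strictly complementary optimal dual solution (Goldman & Tucker, 1956). It consists of a probability vector $\theta\in\mathbb R^K$ and a potential $h\in\mathbb R^{\mathcal S}$. For $e=(s,a)$, put
$$\Delta(e)=\mathrm{opt}+h(s)-\theta^\top v(e)-\sum_{s'}p(s'|e)h(s')\ \ge 0 .$$
The *pseudo-regret* is
$$\bar R_T=\sum_{t}\Delta(e_t)+\big(\theta^\top Z-\min_kZ_k\big).$$
By (1) below, $R_T-\bar R_T$ is a martingale plus a bounded term. The word *loss* refers to either $R_T$ or $\bar R_T$, with the choice fixed throughout.

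**Definition 1.** An algorithm *has exponent $\gamma\ge0$ on $\mathcal M$* if there are constants $C,c$ such that, for all $T$ and $\delta$, its loss is at most $CT^\gamma\log^c(2T/\delta)$ with probability at least $1-\delta$. It is *$\alpha$-safe* if it has exponent $\alpha$ for $R_T$ on all communicating instances, with $C,c$ depending only on $E,K,D$.

In this language, TMWU-UCRL2 (Cheung, 2020) is $2/3$-safe, and every algorithm is $1$-safe. We ask which exponent an $\alpha$-safe algorithm can have on a given instance. Theorem 1 answers this for all $\alpha\in[1/2,1]$, under Assumptions 1 and 2.

**Literature Review.** Cheung (2019; 2020) obtains regret $\tilde O(T^{2/3})$ for max-min fairness and $\tilde O(\sqrt T)$ for smooth concave objectives, building on Jaksch et al. (2010) and Agrawal & Devanur (2014). For weakly communicating constrained MDPs with a Slater point and an optimal stationary policy, Yu et al. (2026) obtain $\tilde O(\sqrt T)$ efficiently. All of these are worst-case rates.

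Instance-dependent logarithmic bounds are known for constrained MDPs (Jiang & Ye, 2024). For bandits with one resource besides time, Sankararaman & Slivkins (2021) characterize when logarithmic regret is possible. For allocation with a known distribution, re-solving gives bounded expected regret against the hindsight optimum (Bumpensanti & Wang, 2020), also under the max-min objective (Balseiro & Xia, 2022).

Trade-offs between regret guarantees in scalar bandits are studied by Lattimore (2015) and Simchi-Levi et al. (2023). Our case $\kappa=1$ is analogous to Lattimore's trade-off. In form, our theorem resembles the classification of partial monitoring games (Bartók et al., 2014), but it classifies single instances. We know of no earlier such classification for vector rewards, even with one state.

Several ingredients are borrowed. The depth $d$ is modelled on facial reduction (Borwein & Wolkowicz, 1981), and $2^{-d}$ parallels the error bound of Sturm (2000). The final phase of our algorithm adapts infrequent re-solving (Bumpensanti & Wang, 2020). Its fallback uses optimistic linear programming (Agrawal & Devanur, 2014) with the doubling rule of Jaksch et al. (2010). The lower bound uses a change of measure in the manner of Lai & Robbins (1985).

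## 2. Algorithm LADDER

We begin with an overview. Suppose the agent can afford a loss of about $\rho$. A suboptimal pair can then be played about $\rho$ times. An optimal pair whose noise cannot be corrected for free can be played $\rho^2$ times. A pair whose noise can be corrected by those pairs can be played $\rho^4$ times, and so on.

These budgets must be large enough to fill the horizon, which leads to the *depth* $d$. They must also supply enough samples to rule out a much better solution, which leads to the *type* $\kappa$. LADDER climbs this ladder of budgets to collect samples, and then descends it to cancel the accumulated noise.

**Columns and prices.** A vector in $\mathbb R^K\times\mathbb R\times\mathbb R^{\mathcal S}$ has a *reward*, a *time* and a *flow* part. We write $|\cdot|$ for the sup norm and $\mathbf u_k,\mathbf u_s$ for unit vectors. The set of *columns* is $J=E\cup\{1,\dots,K\}$, and
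$$W_e=(U,1,\mathbf u_{s'}-\mathbf u_s),\quad W_k=(-\mathbf u_k,0,0),\quad \iota=(\mathbf 1,0,0),\quad b=(\mathrm{opt}\cdot\mathbf 1,1,0).$$
The deterministic *slack* column $k$ discards a unit of reward $k$. Let $w_j=\mathbb EW_j$ and $w(x)=\sum_jx_jw_j$. Let $\Sigma_e$ be the covariance matrix of $W_e$, and let $\mathcal N_e$ be its range. The optimal solutions of $(\mathsf P)$ correspond to the $x\in\mathbb R_+^J$ with $w(x)=b$.

A *price* is a linear functional $\psi$ with $\psi(\iota)=-1$, $\psi(b)=0$, and $\psi(w_j)\ge0$ for all $j$. Prices are the optimal dual solutions. The one fixed in Section 1 is $\psi^0(z,t,f)=\mathrm{opt}\cdot t-\theta^\top z-h^\top f$. If $W_t$ is the vector observed at time $t$, then telescoping gives
$$R_T=\bar R_T+\sum_{t=1}^T\psi^0(W_t-w_{e_t})+h(s_{T+1})-h(s_1).\tag{1}$$

**Depth.** For $Q\subseteq J$, let $\mathrm{cone}(Q)=\{w(x):x\in\mathbb R_+^Q\}$. Let $\Phi(Q)$ be the union of the supports of all $x\in\mathbb R_+^Q$ with $w(x)=b$. Equivalently,
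$$j\in\Phi(Q)\iff j\in Q,\quad b\in\mathrm{cone}(Q),\quad -w_j\in\mathrm{cone}(Q)+\mathbb Rb.\tag{2}$$
Put $L_*=\{0\}$ for the loss $R_T$, and $L_*=\mathbb R\iota$ for the loss $\bar R_T$. Starting from $F_1=\Phi(J)$, define
$$L_i=L_*+\mathrm{span}\{w_j:j\in F_i\},\qquad Q_i=\{j\in F_i:W_j\in L_i\text{ a.s.}\},\qquad F_{i+1}=\Phi(Q_i).$$
Thus $Q_i$ keeps the columns whose noise can be corrected within $F_i$. The depth is $d=\sup\{i:F_i\ne\emptyset\}$. A finite depth is at most $K$ (Appendix D).

By averaging, each nonempty $F_i$ is the support of some $x^i\ge0$ with $w(x^i)=b$. By strict complementarity, $\psi^0(w_j)>0$ exactly when $j\notin F_1$.

**Type.** Let $G=(F_1\setminus F_2)\cap E$, and define
$$\mathcal C_1=\mathrm{cone}(J)+\mathbb Rb+\sum_{e\in G}\mathcal N_e,\qquad H=\{e\in E\setminus F_1:-w_e\in\mathcal C_1\},\qquad \mathcal C_2=\mathcal C_1+\sum_{e\in H}\mathcal N_e .$$
If $F_2=F_1$, put $\kappa=0$. In that case all the $F_i$ coincide and $d=\infty$. Otherwise put
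$$\kappa=1\ \text{ if }\iota\in\mathcal C_1,\qquad \kappa=\tfrac23\ \text{ if }\iota\in\mathcal C_2\setminus\mathcal C_1,\qquad \kappa=\tfrac12\ \text{ if }\iota\notin\mathcal C_2 .$$
With $2^{-\infty}=0$, define
$$\gamma_\alpha(\mathcal M)=\max\{2^{-d},\ \kappa(1-\alpha)\}.\tag{3}$$

Let $\ell=\lceil c_0|J|\log(2T/\delta)\rceil$ for a large absolute constant $c_0$, and let $\lambda=\log\ell$. Below, $t$ is the number of steps elapsed, and the algorithm halts as soon as $t=T$.

> **Algorithm 1: LADDER**
>
> Input: $T$, $\delta$, $\alpha$, and the choice of loss.
>
> 1. Take $\ell^9$ samples of every pair. Estimate the sets $F_i$ and the numbers $d,\kappa$. Let $\gamma$ be the resulting value of (3).
> 2. Set $\rho=2T^\gamma$, $\tau_i=\ell^{24}\rho^{2^i}$ for $i\ge0$, and $i(n)=\min\{i\ge1:n\le\tau_i\}$. If $T\le\tau_1$, go to line 6.
> 3. Take $n_1=\lceil\ell^9\rho\rceil$ more samples of every pair.
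> 4. *Ascent.* For $n=n_1,2n_1,4n_1,\dots$, while $n\le T/8$, run $\mathrm{Stage}(i(n),n,0,2)$.
> 5. *Descent.* For $i=i(T),\dots,1$, run $\mathrm{Stage}(i,\ T-t-\tau_{i-1}/4,\ o,\ 4)$, where $o$ is the current offset.
> 6. Run Fallback until time $T$.

**Execution.** A *trip* to a state $s$ runs a fresh copy of UCRL2 (Jaksch et al., 2010), with confidence parameter $\delta/(4T)$, until $s$ is reached. This copy sees reward $1$ on an artificial loop at $s$, and reward $0$ elsewhere.

The routine $\mathrm{Execute}(x,q)$ gives each pair $e$ a quota $\lceil x_e\rceil$. While some pair has more than $q$ unused quota, it makes a trip to the state of that pair and starts a *walk*. Among the pairs at the current state that have unused quota, the walk plays one whose used fraction is smallest. It ends on reaching a state with no unused quota. Lines 1 and 3 call Execute with equal quotas and $q=0$.

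**Estimates.** Only plays made during walks count as samples. Let $N_e$ be the number of samples of $e$, let $\hat w_e$ be their mean, and let $\hat v(e)$ be its reward part. Put $\hat w_k=w_k$ and $\mathrm{rad}(x)=\sum_{e\in E}x_e\ell/\sqrt{N_e}$. Let $\hat\sigma_e(\phi)$ be the empirical standard deviation of $\phi(W_e)$, and define
$$\overline{\mathrm{opt}}=\inf_\phi\max_{e\in E}\Big[\phi(\hat w_e)+\frac{\ell\hat\sigma_e(\phi)}{\sqrt{N_e}}+\frac{\ell^2\|\phi\|_1}{N_e}\Big].$$
The infimum is over $\phi(z,t,f)=\vartheta^\top z+g^\top f$, with $\vartheta$ a probability vector and $g\in\mathbb R^{\mathcal S}$. It is a second-order cone program.

**Identification.** By (2), the sets $F_i$ and the numbers $d,\kappa$ are determined by polynomially many questions of the form "is $y$ a nonnegative combination of $y_1,\dots,y_m$?". Up to sign, each vector involved is $b$, $\iota$, some $w_j$, or a column of some $\Sigma_e$.

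Line 1 replaces these vectors by their empirical versions, using $\overline{\mathrm{opt}}$ for $\mathrm{opt}$. It answers yes if $|\hat y-\sum_iz_i\hat y_i|\le1/\ell$ for some $z\in[0,\ell]^m$.

**Stages.** Let $\Pi(z,t,f)=(z-z_1\mathbf 1,t,f)$. The kernel of $\Pi$ is $\mathbb R\iota$, and $b_0=\Pi b=(0,1,0)$ is known to the agent. The algorithm maintains the sum $Y$ of all observed vectors $W_t$ and of all slack booked so far. The *offset* is $o=\Pi Y-tb_0$.

We call $i$ the *level* and $n$ the *length* of $\mathrm{Stage}(i,n,o',r)$. If $n<1$, the stage jumps to line 6. Otherwise it computes
$$x\in\arg\min\big\{|\Pi\hat w(x)-(nb_0-o')|:\ x\in[n/\lambda,\lambda n]^{F_i}\big\}.$$
With $n_x=\sum_{e\in E}x_e$ and $\beta_0=\ell^7T^\alpha$, it then applies the *safety test*
$$n_x\le T-t,\qquad \mathrm{rad}(x)\le\beta_0,\qquad |\mathrm{flow}(\hat w(x))|\le\beta_0,\qquad \min_k\sum_ex_e\hat v_k(e)\ge n_x\overline{\mathrm{opt}}-\beta_0 .$$
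If the test fails, the stage jumps to line 6. Otherwise it books slack by adding $\sum_kx_kw_k$ to $Y$, and runs $\mathrm{Execute}(x,\ell^{r+1}\sqrt n)$.

**Fallback.** Each round maximizes $\min_k\sum_ex_e\hat v_k(e)+\mathrm{rad}(x)$ over probability vectors $x\in\mathbb R^E$ with $|\mathrm{flow}(\hat w(x))|\le\mathrm{rad}(x)$. It takes the largest real $n\le T-t$ with $nx_e\le N_e$ for all $e$, and runs $\mathrm{Execute}(nx,0)$. If the program is infeasible, the agent plays arbitrarily.

**Examples.** Take one state and $K=2$. Write the reward as $\frac12\mathbf 1+\frac14\eta$, and let $\xi,\xi'$ be independent fair signs. Consider the actions
$$a_1:\ \eta=(0,0),\qquad a_2:\ \eta=(0,\xi),\qquad a_3:\ \eta=(\xi,-1),\qquad a_4:\ \eta=(\xi,\xi').$$
For either loss, each instance below has $F_2=\{a_1\}$ and $d=\infty$.

| Actions | $\mathcal C_1$ modulo $b$ | $H$ | $\kappa$ | $\gamma_{1/2}$ |
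|---|---|---|---|---|
| $a_1$ | $\{z\le0\}$ | $\emptyset$ | $0$ | $0$ |
| $a_1,a_2$ | $\{z_1\le0\}$ | $\emptyset$ | $1/2$ | $1/4$ |
| $a_1,a_2,a_3$ | $\{z_1\le0\}$ | $\{a_3\}$ | $2/3$ | $1/3$ |
| $a_1,a_4$ | $\mathbb R^2$ | $\emptyset$ | $1$ | $1/2$ |

In the third row, a loss of $\rho$ pays for $\rho^2$ samples of $a_2$ and $\rho$ samples of $a_3$. Action $a_2$ may then hide a surplus of $1/\rho$ for type 2. That surplus would pay for playing $a_3$ at rate $1/\rho$, and $a_3$ may hide a surplus of $\rho^{-1/2}$ for type 1. So a gain of $T\rho^{-3/2}$ cannot be excluded, and $\frac12$-safety forces $\rho\gtrsim T^{1/3}$.

Every finite depth $m$ occurs too. Take one state, $K=m+1$, and rewards $\frac12\mathbf 1+\frac18(\eta,-\sum_j\eta_j)$ with $\eta\in\mathbb R^m$. One action has $\eta=\xi\mathbf u_1$. For each $1\le j<m$, two actions have $\eta=\pm\mathbf u_j+\xi\mathbf u_{j+1}$. For $i\le m$, the set $F_i$ consists of the first action and those with $j\le m-i$. Since $Q_m=\emptyset$, we get $d=m$.

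## 3. Main Results and Analysis

**Theorem 1.** *Fix $\alpha\in[1/2,1]$ and one of the losses $R_T,\bar R_T$. Let $\mathcal M$ satisfy Assumption 1.*

*(a) LADDER satisfies $R_T\le D^2\ell^{O(1)}T^\alpha$ with probability at least $1-\delta$, where $O(1)$ is an absolute constant. Hence it is $\alpha$-safe.*

*(b) LADDER has exponent $\gamma_\alpha(\mathcal M)$ on $\mathcal M$.*

*(c) If $\mathcal M$ also satisfies Assumption 2, then no $\alpha$-safe algorithm has a smaller exponent on $\mathcal M$.*

Part (c) covers algorithms designed specifically for $\mathcal M$. The two extreme values of $\alpha$, together with the examples, give the following.

**Corollary 1.** *Under Assumptions 1 and 2, the optimal exponent of an instance among $\frac12$-safe algorithms is $0$, $\frac14$, $\frac13$ or $\frac12$. Each value occurs with one state and $K=2$. Among all algorithms the optimal exponent is $2^{-d}$, and knowing the model does not improve it.*

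If $(\mathsf P)$ has a unique solution, then $F_2$ is either $F_1$ or empty, and the exponent is $0$ or $1/2$. The other exponents come from ties between solutions that carry different noise.

The constants in (b) depend on the instance and can be very large. The lower bound uses events of inverse-polynomial probability. It therefore applies to guarantees of the form in Definition 1, and makes no claim about expected regret.

Parts (a) and (b) are proved in Appendices B and C. We prove (c) here. In this section, $c$ and $C$ are positive constants independent of $T$.

Generate the outcomes from independent lists, one i.i.d. list per pair, so that the $n$-th play of $e$ returns the $n$-th entry of its list. Let $X$ be one plus the positive part of the loss. The next proposition shows that the budgets from the overview bind every policy.

**Proposition 1.** *There is $C_0$ such that, for every $T\ge2$, some event $\mathcal B$ of probability at least $T^{-C_0}$ has the following properties for every policy. On $\mathcal B$, pairs outside $F_1$ are played at most $CX$ times. If $d\ge2$, pairs outside $F_2$ are played at most $CX^2$ times. If $d<\infty$, then $T\le CX^{2^d}$.*

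The following proposition provides a better instance that is hard to detect within those budgets.

**Proposition 2.** *Let $\kappa>0$, fix $C_1$, and let $\rho$ be large. There is an instance $\mathcal M'$ with diameter at most $C$ and $\mathrm{opt}'\ge\mathrm{opt}+c\rho^{-1/\kappa}$, with the following property. Under any algorithm, let $\mathcal D$ be an event of the trajectory on which pairs in $H$ are played at most $C_1\rho$ times and pairs in $G$ at most $C_1\rho^2$ times. Then $\mathbb P'(\mathcal D)\ge c\,\mathbb P(\mathcal D)^2$.*

**Proof of Theorem 1(c).** Let an $\alpha$-safe algorithm have exponent $\gamma$ on $\mathcal M$. It also has every larger exponent, so we may assume $\gamma>0$. Run it with $\delta=T^{-2C_0-1}$. Then $X\le\rho$ with probability at least $1-\delta$, for some $\rho=T^{\gamma+o(1)}$.

The event $\mathcal B\cap\{X\le\rho\}$ has positive probability, so Proposition 1 gives $\gamma\ge2^{-d}$. This finishes the proof if $d=1$ or $\kappa=0$.

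Otherwise, let $\mathcal D$ be the event that the count bounds of Proposition 2 hold, with $C_1$ taken from Proposition 1, and that
$$\min_kZ_k\le T\,\mathrm{opt}+\sqrt T\log T.$$
By (1), $\bar R_T\ge0$ and Azuma's inequality, this inequality fails with probability at most $e^{-c\log^2T}$. So for large $T$ we have $\mathbb P(\mathcal D)\ge T^{-C_0}/2$, and hence $\mathbb P'(\mathcal D)>\delta$.

On $\mathcal D$, the regret in $\mathcal M'$ is at least $cT\rho^{-1/\kappa}-\sqrt T\log T$. The diameter of $\mathcal M'$ is bounded and $\alpha\ge1/2$, so safety gives $T\rho^{-1/\kappa}\le T^{\alpha+o(1)}$. Thus $\gamma\ge\kappa(1-\alpha)$. □

Proposition 1 rests on two lemmas. Put $Q_0=J$ for the loss $R_T$, and $Q_0=F_1$ for $\bar R_T$. In both cases $F_1=\Phi(Q_0)$.

**Lemma 1.** *For each integer $1\le i\le d$, there is a functional $\psi_i$ vanishing on $L_i$ such that $\psi_i(w_j)>0$ for $j\in Q_{i-1}\setminus F_i$, and $\psi_i(W_e)$ is not a.s. zero for $e\in F_i\setminus Q_i$. If $d<\infty$, there is a functional $\psi_{d+1}$ vanishing on $L_*$ with $\psi_{d+1}(b)<0$ and $\psi_{d+1}(w_j)\ge0$ for $j\in Q_d$.*

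*Proof.* By (2), for each $j\in Q_{i-1}\setminus F_i$ we can separate $-w_j$ from the polyhedral cone $\mathrm{cone}(Q_{i-1})+\mathbb Rb$. The sum of the separating functionals is positive on these $w_j$. It vanishes on $b$ and on $w_j$ for $j\in F_i$, because the cone contains these vectors with both signs. For $\psi_{d+1}$, separate $b$ from $\mathrm{cone}(Q_d)$.

If $L_*=\mathbb R\iota$, add a multiple of $\psi^0$ so that the functional vanishes on $\iota$. This changes no value on $b$ or on $w_j$ for $j\in Q_0=F_1$.

For $e\in F_i\setminus Q_i$, the functionals in $L_i^\perp$ that annihilate $W_e$ a.s. form a proper subspace of $L_i^\perp$. A small perturbation of $\psi_i$ within $L_i^\perp$ avoids these finitely many subspaces and keeps the strict inequalities. □

**Lemma 2.** *Let $\zeta_1,\zeta_2,\dots$ be bounded, i.i.d. and not a.s. zero, with partial sums $M_n$. If $\mathbb E\zeta_1>0$, then $\mathbb P(M_n\ge cn\ \forall n)\ge c$. If $\mathbb E\zeta_1=0$, then $\mathbb P(M_n\ge c\sqrt n\ \forall n\le T)\ge T^{-C}$ for $T\ge2$.*

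*Proof.* Choose $a>0$ with $\mathbb P(\zeta_1\ge a)>0$. Require the first $n_0$ steps to be at least $a$, where $n_0$ is a large constant. The first claim then follows from the strong law of large numbers.

For the second claim, call a block of $3n$ steps *good* if all its partial sums are at least $-\sqrt n/2$ and its total is at least $\sqrt n$. By Donsker's theorem, a block is good with probability at least $c$ when $n\ge n_0$. Take $n_0\ge a^{-2}$, and require the $O(\log T)$ blocks $(n,4n]$ with $n=4^rn_0\le T$ to be good. Then $M_n\ge\sqrt n$ at the ends of blocks, and $M_n\ge\sqrt n/4$ inside them. □

**Proof of Proposition 1.** Let $\mathcal B$ be the event that, for every pair $e$ and all $n\le T$, the sum $M_{e,n}$ of the first $n$ entries of its list satisfies

- $\psi_i(M_{e,n})\ge cn$, if $e\in Q_{i-1}\setminus F_i$ with $i\le d$;
- $\psi_i(M_{e,n})\ge c\sqrt n$, if $e\in F_i\setminus Q_i$ with $i\le d$;
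- $\psi_{d+1}(M_{e,n})\ge0$, if $d<\infty$ and $e\in Q_d$.

Each list carries at most one condition. Independence and Lemma 2 give $\mathbb P(\mathcal B)\ge T^{-C_0}$.

Let $n_e$ be the number of plays of $e$. For slack columns, put $n_k=Z_k-\min_{k'}Z_{k'}$. If the loss is $R_T$ and $R_T<0$, add $|R_T|$ to each $n_k$. Let $M=\sum_tW_t+\sum_kn_kw_k$. Up to a flow part of norm at most one, $M$ equals $Tb-R_T^+\iota$ for the loss $R_T$, and $Tb-R_T\iota$ for the loss $\bar R_T$. Every $\psi_i$ vanishes on $L_*$, so
$$|\psi_i(M)-T\psi_i(b)|\le CX.\tag{4}$$

Let $f_i=\sum_{j\notin F_i}n_j$ and $q_i=\sum_{j\notin Q_i}n_j$. We have $q_0\le CX$. Indeed, $q_0=0$ for the loss $R_T$, while for the other loss $\bar R_T=\sum_jn_j\psi^0(w_j)$.

For $i\le d$, we have $\psi_i(b)=0$, and columns in $Q_i$ contribute nothing to $\psi_i(M)$. On $\mathcal B$, inequality (4) therefore gives
$$CX\ \ge\ c(f_i-q_{i-1})+c\sqrt{q_i-f_i}-Cq_{i-1}.$$
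By induction, $f_i\le CX^{2^{i-1}}$ and $q_i\le CX^{2^i}$. The cases $i=1,2$ are the first two claims. If $d<\infty$, then $-Cq_d\le\psi_{d+1}(M)\le-cT+CX$, which is the third. □

**Proof of Proposition 2.** Put $\epsilon=\rho^{-1/2}$. For a small $\nu\in\mathcal N_e$, let $\zeta=(\Sigma_e^+\nu)^\top(W_e-w_e)$, where $\Sigma_e^+$ is the pseudoinverse. Multiplying $\mathcal O(e)$ by the density $1+\zeta$ shifts $w_e$ by $\nu$. We call this a *tilt*. For one sample,
$$\mathbb E'\big[(d\mathbb P/d\mathbb P')^2\big]=\mathbb E[1/(1+\zeta)]\le1+C|\nu|^2.$$

*Case $\kappa=1$.* Write $\iota=w(y)+\mu b+\sum_{e\in G}\nu_e$, with $y\ge0$ and $\nu_e\in\mathcal N_e$. Put $x=x^1+\epsilon^2y$, and tilt each $e\in G$ by $\epsilon^2\nu_e/x_e=O(\epsilon^2)$. The new means satisfy
$$w'(x)=(1-\epsilon^2\mu)b+\epsilon^2\iota.$$
After normalization, $x$ is feasible for $\mathcal M'$, so $\mathrm{opt}'\ge\mathrm{opt}+\epsilon^2/2$.

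*Case $\kappa=2/3$.* Write $\iota=w(y)+\mu b+\sum_{e\in G\cup H}\nu_e$ in the same way. Summing the relations $-w_e\in\mathcal C_1$ over $e\in H$ gives
$$0=w(y')+\mu'b+\sum_{e\in G}\nu'_e,$$
where $y'\ge0$, $y'_e\ge1$ on $H$, and $\nu'_e\in\mathcal N_e$. Put $x=x^1+\epsilon^2y'+\epsilon^3y$. Tilt each $e\in G$ by $(\epsilon^2\nu'_e+\epsilon^3\nu_e)/x_e=O(\epsilon^2)$, and each $e\in H$ by $\epsilon^3\nu_e/x_e=O(\epsilon)$. Then
$$w'(x)=(1-\epsilon^2\mu'-\epsilon^3\mu)b+\epsilon^3\iota,$$
so $\mathrm{opt}'\ge\mathrm{opt}+\epsilon^3/2$.

In both cases, $\mathcal D$ depends only on the first $C_1\rho^2$ entries of the lists in $G$, the first $C_1\rho$ entries of the lists in $H$, and randomness whose law is unchanged. The likelihood ratio of these data has second moment at most
$$(1+C\epsilon^4)^{C\rho^2}(1+C\epsilon^2)^{C\rho}\le C.$$
The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal D)^2\le C\,\mathbb P'(\mathcal D)$.

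*Case $\kappa=1/2$.* Since $F_2\ne F_1=\Phi(F_1)$, there is a column $e\in F_1\setminus Q_1$. Slack columns are deterministic, so $e$ is a pair and $e\in G$. With probability $\epsilon^4$, replace its reward by $\mathbf 1$. By Assumption 2, the value of $x^1$ rises by at least $c\epsilon^4$. Also $\mathbb P'(\mathcal D)\ge(1-\epsilon^4)^{C_1\rho^2}\mathbb P(\mathcal D)\ge c\,\mathbb P(\mathcal D)$.

In all three cases, each transition probability keeps at least half its value. So the diameter of $\mathcal M'$ is bounded independently of $\rho$. □

## A. The Good Event

We use two published results.

**Theorem 2 (Audibert et al., 2009).** *Take $n$ i.i.d. variables in $[-1,1]$, with empirical standard deviation $\hat\sigma$. With probability at least $1-3e^{-u}$, their empirical mean is within $\hat\sigma\sqrt{2u/n}+6u/n$ of the true mean.*

**Theorem 3 (Jaksch et al., 2010).** *Take an MDP with $S$ states, $A$ actions, rewards in $[0,1]$ and diameter at most $D$. With probability at least $1-\delta'$, the regret of UCRL2 with confidence parameter $\delta'$ after $n>1$ steps is at most $34DS\sqrt{An\log(n/\delta')}$.*

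Let walks draw their outcomes from one i.i.d. list per pair, and let trips use independent randomness.

**Lemma 3.** *With probability at least $1-\delta$, all of the following hold.*

*(E1) Any $n$ consecutive entries among the first $T$ in the list of $e$ have sum within $\ell\sqrt n$ of $nw_e$. Their empirical covariance is entrywise within $\ell/\sqrt n$ of $\Sigma_e$.*

*(E2) Whenever $N_e\ge1$, every functional $\phi$ satisfies $|\phi(\hat w_e-w_e)|\le\ell\hat\sigma_e(\phi)/\sqrt{N_e}+\ell^2\|\phi\|_1/N_e$.*

*(E3) Every trip lasts at most $D^2\ell^3$ steps.*

*(E4) $|\sum_{t\le T}(W_t-w_{e_t})|\le\ell\sqrt T$.*

*Proof.* For large $c_0$, each item fails with probability at most $\delta/4$. Items (E1) and (E4) follow from the Azuma–Hoeffding inequality and a union bound.

For (E2), apply Theorem 2 with $u=\ell/10$ to every pair, every sample size up to $T$, and every point of a $1/T$-net of $\{\|\phi\|_1\le1\}$. The net has at most $(3T)^{K+1+S}$ points. Since $\hat\sigma_e$ is a seminorm bounded by $\|\cdot\|_1$, leaving the net costs at most $(2+\ell)/T$. Homogeneity gives the claim for all $\phi$.

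For (E3), the auxiliary MDP of a trip has optimal gain $1$ and diameter at most $D$. After duplicating actions, it has $A\le|E|+1$ actions at each state. A trip that is unfinished after $n$ steps has regret $n$. If $n=\lfloor D^2\ell^3\rfloor<T$, this exceeds the bound in Theorem 3 with $\delta'=\delta/(4T)$. There are at most $T$ trips of positive length. □

We work on this event from now on. An optimal $x$ in $(\mathsf P)$ has $\sum_ex_e\phi(w_e)\ge\mathrm{opt}$ for every admissible $\phi$. So (E2) gives $\overline{\mathrm{opt}}\ge\mathrm{opt}$.

## B. Proof of Theorem 1(a)

The *deficit* of a time interval is its length times $\mathrm{opt}$, minus the smallest of the $K$ rewards collected during it. For any partition of the horizon, $R_T$ is at most the sum of the deficits.

**Lemma 4.** *Suppose that $x\ge0$ satisfies $n_x\le T-t$, $|\mathrm{flow}(w(x))|\le\beta$ and $\min_k\sum_ex_ev_k(e)\ge n_x\mathrm{opt}-\beta$. Then $\mathrm{Execute}(x,q)$ has deficit at most $D^2\ell^{O(1)}(\beta+q+\sqrt T)$, even if the horizon interrupts it.*

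*Proof.* We first bound the number of trips. Consider the start of a trip to $s$. Let $u_e$ be the used quotas, and let $\mathcal X$ be the set of states with no unused quota. Then $s\notin\mathcal X$, and all earlier walks of this call ended in $\mathcal X$.

Let $\phi$ sum the flow coordinates over $\mathcal X$. The total of $\phi(W_t)$ over the earlier walks equals the number of them that started outside $\mathcal X$. By (E1), this total is at most $\sum_eu_e\phi(w_e)+\ell^3\sqrt T$.

Pairs at states in $\mathcal X$ have $u_e=\lceil x_e\rceil$. The other pairs have $\phi(w_e)\ge0$ and $u_e\le\lceil x_e\rceil$. Hence
$$\sum_eu_e\phi(w_e)\le\sum_e\lceil x_e\rceil\phi(w_e)\le S\beta+|E|.$$
This bounds the number of earlier walks that started at $s$. Summing over $s$ and using (E3), the total time $\Gamma$ spent on trips is at most $D^2\ell^{O(1)}(\beta+\sqrt T)$.

The call lasts at most $n_x+|E|+\Gamma$ steps. Its total unused quota is at most $|E|q$ if it finishes. If it is interrupted, the unused quota is at most $|E|+\Gamma$, because $n_x\le T-t$. By (E1), each reward total is at least $n_x\mathrm{opt}-\beta-\ell^2\sqrt T$ minus the unused quota. □

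Every walk takes at least one sample. So lines 1 and 3 last at most $D^2\ell^{O(1)}\sqrt T$ steps, since $\rho\le\sqrt T$ whenever line 3 is reached.

There are at most $2\ell$ stages. By (E1) and $\overline{\mathrm{opt}}\ge\mathrm{opt}$, a stage that passes the test satisfies the hypotheses of Lemma 4 with $\beta=2\beta_0$ and $q\le\ell^5\sqrt T$. This holds whether or not line 1 identified the instance correctly.

In a round of Fallback, an optimal solution of $(\mathsf P)$ is feasible and has objective value at least $\mathrm{opt}$. So Lemma 4 applies to $nx$ with
$$\beta=2\,\mathrm{rad}(nx)\le2\ell\sum_e\sqrt{N_e}\le2\ell^2\sqrt T.$$
Every round except the last doubles some $N_e$, so there are at most $\ell^2$ rounds. Fallback thus has deficit at most $D^2\ell^{O(1)}\sqrt T$. Adding all the deficits proves (a). □

## C. Proof of Theorem 1(b)

Constants now depend on $\mathcal M$. We may assume that $\ell$ exceeds any given constant, since otherwise $T$ is bounded. In particular, $C\le\lambda$ and $\lambda^C\le\ell$ for the constants $C$ that occur.

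Let $\psi$ be a price of bounded norm. Take $\phi(z,t,f)=\mathrm{opt}\cdot t-\psi(z,t,f)$ in the definition of $\overline{\mathrm{opt}}$. By (E2),
$$\overline{\mathrm{opt}}-\mathrm{opt}\le\max_{e\in E}\Big[-\psi(w_e)+\frac{2\ell\hat\sigma_e(\psi)}{\sqrt{N_e}}+\frac{C\ell^2}{N_e}\Big].\tag{5}$$

### C.1. Identification

**Lemma 5.** *Line 1 finds the true $F_i$, $d$ and $\kappa$.*

*Proof.* By (E1), and (5) with $\psi=\psi^0$, every estimated vector has error at most $C\ell^{-3}$. So for $z\in[0,\ell]^m$, the estimated and true residuals differ by at most $C\ell^{-2}$. If the true answer is yes, some fixed $z\ge0$ has true residual zero. If it is no, every $z\ge0$ has true residual at least $c$, because finitely generated cones are closed. Only finitely many questions can arise. □

### C.2. Certifying the Benchmark

Say that the samples *support length $n$* if
$$N_e\ge\ell^9\rho\ \text{ for all }e\in E,\qquad N_e\ge\min\{n,\tau_j\}/\lambda^2\ \text{ for all }j\ge1,\ e\in F_j\cap E .$$

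**Lemma 6.** *If the samples support a length $n\in[1,T]$, then $n(\overline{\mathrm{opt}}-\mathrm{opt})\le2\ell^3T^\alpha$.*

*Proof.* Suppose $\iota\notin\mathcal C_1$. Separate $\iota$ from $\mathcal C_1$, and also separate $-w_e$ from $\mathcal C_1$ for each pair $e\notin F_1\cup H$. All these functionals are nonpositive at $\iota$, since $-\iota=\sum_kw_k\in\mathcal C_1$. Their normalized sum is a price $\psi^1$. It vanishes on $\mathcal N_e$ for $e\in G$, and $\psi^1(w_e)>0$ for pairs $e\notin F_1\cup H$.

Likewise, if $\iota\notin\mathcal C_2$, there is a price $\psi^2$ vanishing on $\mathcal N_e$ for all $e\in G\cup H$. With $\epsilon=\rho^{-1/2}$, apply (5) to
$$\psi=\psi^0\ \ (\kappa=0,1),\qquad \psi=\frac{\psi^1+\epsilon\psi^0}{1+\epsilon}\ \ (\kappa=\tfrac23),\qquad \psi=\frac{\psi^2+\epsilon\psi^1+\epsilon^2\psi^0}{1+\epsilon+\epsilon^2}\ \ (\kappa=\tfrac12).$$
A functional vanishing on $\mathcal N_e$ has $\hat\sigma_e=0$ almost surely.

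For $e\notin F_1$, the bracket in (5) is at most
$$-\psi(w_e)+2\ell^{-3}\epsilon\,\hat\sigma_e(\psi)+C\ell^{-7}\epsilon^2.$$
If $\kappa=\frac12$ and $e\in H$, then $\psi(w_e)\ge c\epsilon^2$ and $\hat\sigma_e(\psi)\le C\epsilon$. In all other cases $\psi(w_e)\ge c\epsilon$ and $\hat\sigma_e(\psi)\le C$. Either way, the bracket is negative.

For $e\in F_1$, we have $\psi(w_e)=0$. If $\kappa=0$, all the $F_j$ coincide. Then $N_e\ge n/\lambda^2$, and the bracket is at most $\ell^3n^{-1/2}$.

Now let $\kappa>0$. Pairs in $G$ have $\hat\sigma_e(\psi)\le C\rho^{1-1/\kappa}$ and $N_e\ge\min\{n,\rho^2\}/\lambda^2$. Pairs in $F_2$ have $\hat\sigma_e(\psi)\le C$ and $N_e\ge\min\{n,\rho^4\}/\lambda^2$. Since $1\le1/\kappa\le2$, in both cases the bracket is at most $\ell^3(n^{-1/2}+\rho^{-1/\kappa})$.

Finally, $\sqrt n\le T^\alpha$, and $\rho^{-1/\kappa}\le T^{\alpha-1}$ when $\kappa>0$. □

### C.3. One Stage

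**Lemma 7.** *Let $r\in\{2,4\}$, $i\le d$ and $1\le n\le\tau_i$. Let $o'$ be zero or the current offset. Suppose that the samples support length $n$, and that*
$$|o'|\le\min\{n/\ell,\ \ell^6\sqrt T\},\qquad \mathrm{dist}(o',\Pi L_i)\le\ell^r\sqrt n,\qquad T-t\ge n+\ell^{r+2}\sqrt n .$$
*Then $\mathrm{Stage}(i,n,o',r)$ passes the test and finishes after at most $S$ trips. It takes at least $n/\lambda-\ell^{r+1}\sqrt n$ samples of each pair in $F_i$. It changes $\Pi Y$ by $nb_0-o'$, up to an error of norm at most $C\ell^{r+1}\sqrt n$.*

*Proof. Planning.* A point of $\Pi L_i$ nearest to $o'$ has norm at most $2|o'|$. It can therefore be written as $\Pi w(z)$, with $z\in\mathbb R^{F_i}$ and $|z|\le Cn/\ell$. The vector $nx^i-z$ lies in the box $[n/\lambda,\lambda n]^{F_i}$, and its true residual is at most $\ell^r\sqrt n$.

Throughout the box, $\mathrm{rad}(x)\le C\lambda^2\ell\sqrt n\le\ell^2\sqrt n/2$. So the chosen $x$ satisfies
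$$|\Pi w(x)-(nb_0-o')|\le3\ell^r\sqrt n.\tag{6}$$

*The test.* The time part of $o'$ is zero, and its flow part has norm at most one. Hence (6) and the bound on $\mathrm{rad}(x)$ give the first three conditions.

By (6), $w(x)$ is within $C\ell^6\sqrt T$ of $nb+\mu\iota$ for some scalar $\mu$. Applying $\psi^0$, which vanishes on $w(x)$ and on $b$, gives $|\mu|\le C\ell^6\sqrt T$. Slack is nonnegative, so
$$\min_k\sum_ex_e\hat v_k(e)\ge n_x\mathrm{opt}-C\ell^6\sqrt T.$$
Since $n_x\le C\lambda n$, Lemma 6 gives the fourth condition.

*Execution.* The pairs of $F_i$ form the support of a stationary distribution. Their states therefore split into classes that are closed and strongly connected under these pairs. Consider the end of the first walk in one class.

Let $u_e$ be the used quotas, and let $\pi_s$ be the smallest used fraction at state $s$. The selection rule gives $|u_e-\pi_sx_e|\le2$ for each pair $e$ at $s$. Put $y_e=(1-\pi_s)x_e$, and let $y(s)$ be the sum of $y_e$ over the pairs at $s$.

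The observed flow of the walk has norm at most one. By (E1) and (6), every state $s'$ of the class satisfies
$$\Big|\sum_ey_e\,p(s'|e)-y(s')\Big|\le C\ell^r\sqrt n .$$
The entries of $x$ differ by factors of at most $\lambda^2$. So if a pair of $F_i$ at $s$ can lead to $s'$, then
$$y(s)\le C\lambda^2\big(y(s')+\ell^r\sqrt n\big).$$
The state where the walk ended has $y=0$. Following paths backwards from it gives $y(s)\le C\lambda^{2S}\ell^r\sqrt n$ on the whole class. All unused quotas in the class are then below $\ell^{r+1}\sqrt n$, so no second walk starts there.

There are thus at most $S$ trips, and the stage lasts at most $n_x+C\ell^3<T-t$ steps. When it ends, $|u_e-x_e|\le\ell^{r+1}\sqrt n$ for every pair. The remaining claims follow from (6), (E1) and (E3). □

### C.4. The Whole Run

If $T\le\tau_1$, the agent acts only in lines 1 and 6. Appendix B then gives $R_T\le C\ell^{O(1)}\sqrt T\le C\ell^{O(1)}\rho$. By (1) and (E4), the same bound holds for $\bar R_T$.

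Assume now that $T>\tau_1$. We use
$$\sqrt{\tau_i}=\tau_{i-1}/\ell^{12},\qquad \tau_{i-1}\le\tau_i/2 .$$
Also $I:=i(T)\le d$, because $\gamma\ge2^{-d}$. Put $\bar\tau_i=\min\{\tau_i,T\}$. Lines 1 and 3 last at most $C\ell^{12}\rho=C\sqrt{\tau_1}$ steps. We show by induction that Lemma 7 applies to every stage.

*Ascent.* The samples from line 3 support the first length. A stage of length $n\ge\ell^9$ supplies at least $n/(2\lambda)$ samples of every pair in $F_{i(n)}$. Since the sets $F_j$ decrease and the lengths double, each later length is supported too.

Each stage changes the offset by at most $C\ell^3\sqrt n$, and its duration is within $C\ell^3\sqrt n$ of $n$. The lengths sum to at most $T/4$. So $t\le T/2$ throughout, the time condition of Lemma 7 holds, and the ascent ends with $|o|\le C\ell^3\sqrt T$.

For each $j\ge1$, some stage had length in $(\bar\tau_j/16,\bar\tau_j/8]$, and its level was at most $j$. From now on, the samples support every length up to $T$.

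*Descent.* We claim that the stage of level $i$ starts with $n\in[\bar\tau_i/10,\bar\tau_i]$ and $|o|\le\min\{n/\ell,\ell^6\sqrt T\}$.

For $i=I$, this follows from $t\le T/2$, $\tau_{I-1}<T$ and $\sqrt T\ge\ell^{12}$. For $i<I$, the preceding stage leaves an offset of norm at most $C\ell^5\sqrt{\bar\tau_{i+1}}\le C\tau_i/\ell^7$. It leaves $\tau_i/4$ steps, up to the same error. The claim follows.

The time condition holds because $\tau_{i-1}/4\ge\ell^6\sqrt{\tau_i}$. Since $b\in L_i$, it remains to bound $\mathrm{dist}(o,\Pi L_i)=\mathrm{dist}(\Pi Y,\Pi L_i)$. There are three contributions.

- Walks and slack in stages of level above $i$ use columns of $F_{i+1}\subseteq Q_i$. Their vectors lie in $L_i$ and contribute nothing.
- Lines 1 and 3, together with all trips, contribute at most $C\sqrt{\tau_1}$.
- Ascent stages of level at most $i$ contribute at most $C\ell^3\sqrt{\bar\tau_i}$, by Lemma 7 and a geometric sum.

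The total is at most $\ell^4\sqrt n$, which completes the induction.

*The loss.* At most $\tau_0$ steps remain after the descent, so the final offset is at most $C\tau_0$. Let $y_k\ge0$ be the total slack booked for type $k$. Then the numbers $Z_k-y_k$ agree up to $C\tau_0$.

Slack is booked only on $F_1$, where $\theta_k=\psi^0(w_k)=0$. So $\theta^\top y=0$, and therefore $\theta^\top Z-\min_kZ_k\le C\tau_0$. Pairs with $\Delta(e)>0$ are played only in lines 1, 3 and 6 and during trips, which is at most $C\tau_0$ times. Hence $\bar R_T\le C\tau_0$.

For the loss $R_T$, we must also bound the martingale in (1). Here $L_*=\{0\}$, so $\psi^0$ vanishes on $L_1$. Walks in stages of level at least two then contribute zero. By (E1), walks in stages of level one contribute at most $C\ell\sqrt{\lambda\tau_1}\le\tau_0$ in total. All other steps number at most $C\tau_0$.

In both cases, the loss is at most $C\tau_0=2C\ell^{24}T^{\gamma_\alpha(\mathcal M)}$. □

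## D. A Finite Depth Is at Most $K$

Let $L_0$ be the whole space, and let $L_i^\circ$ consist of the vectors of $L_i$ with zero flow part. Suppose that $F_i\ne\emptyset$ and $L_i^\circ=L_{i-1}^\circ$. We show that $d=\infty$.

A function on $\mathcal S$ that is orthogonal to all the flows of $L_i$ is harmonic on each class of $F_i$. It is therefore constant on each class. It follows that, for a pair $e\in F_i$, the flow part of $W_e$ is a.s. the flow part of some $w\in L_i$.

Since $W_e\in L_{i-1}$ a.s., we get $W_e-w\in L_{i-1}^\circ=L_i^\circ$. Hence $Q_i=F_i$, and the sequence is constant from $i$ onwards.

So a finite depth gives a strictly decreasing chain $L_0^\circ\supsetneq\dots\supsetneq L_d^\circ$. The first space has dimension $K+1$, and the last contains $b\neq0$. Thus $d\le K$. □
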